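# The Power-Moment Density Surrogate: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we re-examine the main theorem behind the multivariate moment filter of Wu and Lindquist. It asserts that, for every reference density $\theta$ on $\mathbb R^d$, the divergence $\mathbb{KL}(\theta\|\rho)$ has a unique minimizer among the densities with prescribed power moments, equal to $\theta$ divided by a positive polynomial. This is false, already for a Gaussian $\theta$ on the line. We give a short, self-contained proof of a corrected theorem for every $\theta$ with a finite logarithmic moment, without which the criterion is identically infinite. When the moment equations are relaxed to inequalities, there is a unique minimizer $\theta/\hat q$, with $\hat q$ a nonnegative polynomial. The original problem has the same infimum and no other possible solution. It is solvable for all moment data if and only if $\theta$ satisfies an explicit integral condition. The condition holds for products of Cauchy densities when $d\le2$. It fails whenever $\theta$ has finite variance or $d\ge3$.

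## 1. Introduction

A Bayesian filter alternates between a measurement update and a time update. The second is a convolution, which seldom has a closed form. Wu and Lindquist [1] propose to keep finitely many power moments of the predicted density and to rebuild a *density surrogate* from them. Adapting a scheme of Georgiou and Lindquist [2], they select the surrogate by minimizing the Kullback–Leibler divergence from a reference density $\theta$. Their main result [1, Theorem 4.7] says that this problem always has a unique solution, of the form $\theta/q$.

Three approaches to results of this type are in use.

The first is topological. One shows that the map from $q$ to the moments of $\theta/q$ is proper and applies a global inverse function theorem. This is the route of [1]. The closest valid result is due to Karlsson, Lindquist and Ringh [3], for a compact domain and a numerator in the span of the basis functions. They use Hadamard's theorem when $1/q$ is nonintegrable for every boundary polynomial $q$, and measure-valued Lagrange multipliers otherwise. For trigonometric polynomials, this nonintegrability holds in dimensions one and two but not beyond; see [4] and [3, Remark 3.6, Example 3.7].

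The second approach is convex duality. Byrnes, Gusev and Lindquist [5] exclude boundary minimizers of the dual functional by showing that its slope there is infinite. Borwein and Lewis [6] study when entropy minima are attained. Csiszár and Matúš [7] treat general integrands by conjugation of integral functionals, obtaining generalized minimizers and a Pythagorean identity.

The third approach comes from log-optimal investment [8, Theorem 16.2.2]. Larsson, Ramdas and Ruf [9] characterize reverse information projections in great generality by a single inequality, the *numeraire property*. Their existence proof uses a Komlós-type lemma and bounded approximations of the logarithm.

**The theorem of [1] cannot be proved as stated, because it is false.** We prove a corrected version, which recovers the original conclusion in every case where it is true and the criterion is not identically infinite.

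The proof takes the numeraire inequality from the third approach and applies it on a compact, finite-dimensional set of polynomials. That one inequality gives uniqueness, optimality, the moment equations and continuity in the data. Apart from calculus and compactness, the argument uses only Fatou's lemma and separation of a point from a convex set in finite dimensions. It needs no inverse function theorem, multiplier rule, conjugate functional or infinite-dimensional compactness.

Parts (a) and (b) of Theorem 4.4 are in substance special cases of the theories in [7], [9], but we prove them directly. Our contributions are the refutation, this short derivation, and the exact condition on $\theta$, which is a counterpart on $\mathbb R^d$ of [3, Condition 3.1].

Section 2 states the problem and the counterexample. Section 3 describes the possible moment data, and Section 4 proves the corrected theorem. Section 5 treats stability. Section 6 discusses the choice of $\theta$ and the matrix parametrization of [1].

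## 2. Problem formulation

Fix $d,n\ge1$. Unmarked integrals are Lebesgue integrals over $\mathbb R^d$, and functions equal almost everywhere are identified. Let $\mathcal V$ be the space of real polynomials of degree at most $2n$ in each variable, and put

$$
w(x)=\prod_{i=1}^d(1+x_i^2)^n,\qquad \|p\|=\sup_x\frac{|p(x)|}{w(x)}.
$$

This is a norm on $\mathcal V$. The closed cone $\mathcal C=\{q\in\mathcal V:q\ge0\}$ has interior

$$
\mathcal C_+=\{q\in\mathcal V:\inf q/w>0\}.
$$

We use throughout that a nonzero polynomial vanishes only on a null set.

Let $\mathcal M$ be the set of measurable $\rho\ge0$ with $0<\int w\rho<\infty$. The power moments of $\rho\in\mathcal M$ are recorded by the functional $L_\rho(p)=\int p\rho$ on $\mathcal V$. Given a probability density $\theta$ and $L\in\mathcal V^*$, the problem is

$$
\text{minimize}\quad\mathbb{KL}(\theta\|\rho)=\int\theta\log\frac\theta\rho\quad\text{over }\rho\in\mathcal M\text{ with }L_\rho=L.\tag{P}
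$$

Its dual functional is

$$
\mathbb J(q)=L(q)-\int\theta\log q,\qquad q\in\mathcal C\setminus\{0\}.
$$

In the filter, $L=L_{\rho_0}$ for the predicted density $\rho_0$. Then $L(1)=1$, so every feasible $\rho$ is a probability density. Every probability density in $\mathcal M$ can occur as $\rho_0$: take it as the initial density, with zero observation function, identity dynamics and zero system noise.

In [1], polynomials are written as $q=G^\top\Lambda G$, where $G(x)$ lists the monomials of degree at most $n$ in each variable. The matrix $\Lambda$ lies in the range of the moment operator, which we read as the linear span $\mathcal H$ of the matrices $G(x)G(x)^\top$. The map $\Lambda\mapsto G^\top\Lambda G$ sends the symmetric matrices onto $\mathcal V$ with kernel $\mathcal H^\perp$, so it identifies $\mathcal H$ with $\mathcal V$. Let $\mathcal L_+\subset\mathcal V$ correspond to the positive definite matrices in $\mathcal H$.

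**Claim** ([1, Theorem 4.7]). *For every probability density $\theta$ with support $\mathbb R^d$ and every predicted density $\rho_0\in\mathcal M$, the functional $\mathbb J$ has a unique minimizer $q$ over $\mathcal L_+$, and $\theta/q$ is the unique solution of* (P).

**Example 2.1 (the Claim is false).** Let $d=n=1$, $\theta=\mathcal N(0,1)$ and $\rho_0=\mathcal N(0,2)$. For $0<\varepsilon<1$, the density

$$
\rho_\varepsilon=(1-\varepsilon)\,\mathcal N(0,1)+\varepsilon\,\mathcal N(0,1+1/\varepsilon)
$$

has mean $0$ and variance $2$, so it is feasible. Since $\rho_\varepsilon\ge(1-\varepsilon)\theta$, we have $\mathbb{KL}(\theta\|\rho_\varepsilon)\le-\log(1-\varepsilon)$. Hence the infimum in (P) is $0$. Only $\rho=\theta$ could attain it, and $\theta$ has the wrong variance. Thus (P) has no solution, however $\mathcal L_+$ is interpreted.

We shall need Gibbs' inequality. For integrable $g\ge0$, the pointwise bound $\theta\log(\theta/g)\ge\theta-g$ gives

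$$
\mathbb{KL}(\theta\|g)\ge1-\int g,\qquad\text{with equality if and only if }g=\theta.\tag{1}
$$

The same bound gives $\theta\log(\theta/\rho)\ge\theta\log w+\theta-w\rho$. So the criterion is $+\infty$ on all of $\mathcal M$ unless

$$
\int\theta\log w<\infty.\tag{2}
$$

From now on $\theta$ is a probability density satisfying (2), that is, one with a finite logarithmic moment.

## 3. Existence of densities with given moments

**Definition 3.1.** Let $\mathcal S$ be the set of $L\in\mathcal V^*$ that are strictly positive on $\mathcal C\setminus\{0\}$. Write $L'\preceq L$ if $L'(p)\le L(p)$ for all $p\in\mathcal C$.

Clearly $L_\rho\in\mathcal S$ for every $\rho\in\mathcal M$. The converse is standard.

**Lemma 3.2.** *Every $L\in\mathcal S$ equals $L_g$ for some strictly positive $g\in\mathcal M$.*

*Proof.* The functionals $L_g$ with $0<g\in\mathcal M$ form a convex cone. If $L$ lies outside it, separation gives a nonzero $p\in\mathcal V$ with $L(p)\le\int pg$ for all such $g$. Rescaling $g$ shows that $L(p)\le0\le\int pg$. Taking $g=\mathbf 1_B+\varepsilon e^{-|x|^2}$ for an arbitrary ball $B$ and letting $\varepsilon\downarrow0$, we get $p\ge0$. This contradicts $L\in\mathcal S$. ∎

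## 4. Parametrization of the density surrogate

### A. The dual problem

**Lemma 4.1.** *Assume (2) and let $L\in\mathcal S$. Then $\mathbb J$ has a unique minimizer $\hat q$ over $\mathcal C\setminus\{0\}$, and $\theta\log\hat q$ is integrable. Moreover, $\hat q$ is the only $q\in\mathcal C$ satisfying*

$$
L(q)=1,\qquad\int\frac{p\,\theta}{q}\le L(p)\quad\text{for all }p\in\mathcal C.\tag{3}
$$

*Proof.* By compactness of $\{p\in\mathcal C:\|p\|=1\}$, there is $c>0$ with

$$
L(p)\ge c\|p\|,\qquad p\in\mathcal C.\tag{4}
$$

Hence $K=\{q\in\mathcal C:L(q)=1\}$ is compact. On $K$ we have $\log q\le\log(w/c)$. By (2) and Fatou's lemma, $\Phi(q)=\int\theta\log q$ is therefore bounded above and upper semicontinuous on $K$. It is finite at the constant $1/L(1)$, so it attains a finite maximum at some $\hat q$. Since

$$
\mathbb J(sq)=s-\log s-\Phi(q),\qquad s>0,\ q\in K,
$$

the minimizers of $\mathbb J$ are exactly the maximizers of $\Phi$ on $K$.

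For $p\in\mathcal C$ and $t>0$, compare $\hat q$ with $(\hat q+tp)/(1+tL(p))\in K$. This gives

$$
\int\theta\log\Bigl(1+\frac{tp}{\hat q}\Bigr)\le\log\bigl(1+tL(p)\bigr)\le tL(p).
$$

The integrand is nonnegative. Dividing by $t$ and applying Fatou's lemma as $t\downarrow0$, we see that every maximizer satisfies (3).

Finally, if $q_1$ and $q_2$ both satisfy (3), then

$$
\int\theta\,\frac{(q_1-q_2)^2}{q_1q_2}=\int\frac{q_1\theta}{q_2}+\int\frac{q_2\theta}{q_1}-2\le0.
$$

So $q_1-q_2$ vanishes on a set of positive measure, and $q_1=q_2$. ∎

*Remark.* Condition (3) is the numeraire property, and its derivation follows [9, Proposition 2.4]. The semicontinuity argument also appears in [3, Lemma 4.2].

Put $\hat\rho=\theta/\hat q$. By (3),

$$
\hat\rho\in\mathcal M,\qquad L_{\hat\rho}\preceq L,\qquad L_{\hat\rho}(\hat q)=1=L(\hat q).\tag{5}
$$

### B. Positivity of the denominator

To treat finite zeros and zeros at infinity together, put

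$$
\tilde p(t)=(p/w)(\tan t_1,\dots,\tan t_d),\qquad p\in\mathcal V.
$$

The monomial $\prod_ix_i^{k_i}$ becomes $\prod_i\sin^{k_i}t_i\cos^{2n-k_i}t_i$. Thus $\tilde p$ extends to a smooth function on $\mathbb R^d$ that is $\pi$-periodic in each variable. For $a\in\mathbb R^d$, let

$$
D_a(x)=\sum_{i=1}^d\sin^2(\arctan x_i-a_i)=\sum_{i=1}^d\frac{(x_i\cos a_i-\sin a_i)^2}{1+x_i^2}.
$$

**Definition 4.2.** The density $\theta$ is *admissible* if $\int\theta/D_a=\infty$ for every $a\in\mathbb R^d$.

This condition does not involve the order $n$.

**Lemma 4.3.** *In the setting of Lemma 4.1, if $\theta$ is admissible, then $\hat q\in\mathcal C_+$.*

*Proof.* Write $q=\hat q$ and suppose that $\inf q/w=0$. Then the periodic function $\tilde q\ge0$ vanishes at some point $a$, and so does its gradient. Its second derivatives are bounded, so $\tilde q(t)\le c_1|t-a|^2$ for all $t$. Periodicity and the bound $|u|\le\frac\pi2|\sin u|$ for $|u|\le\frac\pi2$ give $q\le c_2wD_a$ for some $c_2>0$. By (3) with $p=w$,

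$$
\int\frac\theta{D_a}\le c_2\int\frac{w\theta}{q}\le c_2L(w)<\infty,
$$

so $\theta$ is not admissible. ∎

### C. Existence and uniqueness of the surrogate

**Theorem 4.4.** *Let $d,n\ge1$, and let $\theta$ be a probability density satisfying (2). For $L\in\mathcal S$, let $\hat q$ be the unique minimizer of $\mathbb J$ over $\mathcal C\setminus\{0\}$, and let $\hat\rho=\theta/\hat q$.*

*(a) The function $\hat\rho$ is the unique minimizer of $\mathbb{KL}(\theta\|\rho)$ over all $\rho\in\mathcal M$ with $L_\rho\preceq L$.*

*(b) Problem* (P) *has the same infimum. Hence it has a solution if and only if $L_{\hat\rho}=L$, and then $\hat\rho$ is its only solution.*

*(c) If $\hat q\in\mathcal C_+$, then $L_{\hat\rho}=L$. In particular, if $\theta$ is admissible, then for every $L\in\mathcal S$ the polynomial $\hat q$ is strictly positive and $\theta/\hat q$ is the unique solution of* (P).

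*(d) If $\theta$ is not admissible, there is a strictly positive probability density $\rho_0\in\mathcal M$ such that* (P) *has no solution for $L=L_{\rho_0}$.*

*Proof.* (a) By (5), $\hat\rho$ satisfies the constraint. If $L_\rho\preceq L$, then $\int\hat q\rho\le L(\hat q)=1$, and

$$
\mathbb{KL}(\theta\|\rho)=\int\theta\log\hat q+\mathbb{KL}(\theta\|\hat q\rho).\tag{6}
$$

By (1), the last term is nonnegative and vanishes exactly when $\hat q\rho=\theta$.

(b) By (a), the infimum in (P) is at least $\mathbb{KL}(\theta\|\hat\rho)$. For $0<\varepsilon<1$, (5) gives $L-(1-\varepsilon)L_{\hat\rho}\succeq\varepsilon L$. By Lemma 3.2, the left side equals $L_g$ for some $g>0$. Then $\rho=(1-\varepsilon)\hat\rho+g$ is feasible for (P), and

$$
\mathbb{KL}(\theta\|\rho)\le\mathbb{KL}(\theta\|\hat\rho)-\log(1-\varepsilon).
$$

Letting $\varepsilon\downarrow0$ shows that the infima agree. The rest follows from the uniqueness in (a).

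(c) By (5), the linear functional $L-L_{\hat\rho}$ is nonnegative on $\mathcal C$ and vanishes at $\hat q$. If $\hat q$ is an interior point, this functional has a local minimum there and is therefore zero. Lemma 4.3 and (b) give the second statement.

(d) Choose $a$ with $\int\theta/D_a<\infty$. Then $q=wD_a\in\mathcal C\setminus\{0\}$ and $g=\theta/q\in\mathcal M$. The functional $\ell(p)=\tilde p(a)$ satisfies $\ell\succeq0$, $\ell(q)=0$ and $\ell(w)=1$. Put

$$
L=s(L_g+\ell),
$$

with $s>0$ chosen so that $L(1)=1$. Then $L\in\mathcal S$, so Lemma 3.2 gives $L=L_{\rho_0}$ for a strictly positive probability density $\rho_0$.

We have $L(q/s)=1$ and $L_{sg}\preceq L$, so $q/s$ satisfies (3). Hence $\hat q=q/s$ and $L-L_{\hat\rho}=s\ell\ne0$. By (b), problem (P) has no solution. ∎

## 5. Stability and error of the density surrogate

The homeomorphism from which [1] seeks to derive its theorem now follows, in corrected form, as a consequence.

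**Corollary 5.1.** *Assume (2). The map $L\mapsto\hat q$ is continuous on $\mathcal S$. The moment map $\omega(q)=L_{\theta/q}$ is a homeomorphism from $\mathcal C_+$ onto $\mathcal S$ if and only if $\theta$ is admissible.*

*Proof.* Let $L_k\to L$ in $\mathcal S$. For large $k$, (4) holds for $L_k$ with constant $c/2$, so the minimizers $\hat q_k$ are bounded. By Fatou's lemma, every limit point satisfies (3) for $L$. Hence $\hat q_k\to\hat q$.

The map $\omega$ is continuous by dominated convergence. Each $q\in\mathcal C_+$ satisfies (3) for $L=\omega(q)$, so $L\mapsto\hat q$ is a continuous left inverse of $\omega$. If $\theta$ is admissible, $\omega$ is onto by Lemma 4.3 and Theorem 4.4(c). Conversely, if $\omega$ is onto, then $\hat q\in\mathcal C_+$ for every $L$. So (P) is always solvable, and $\theta$ is admissible by Theorem 4.4(d). ∎

*Remark.* Pinsker's inequality states that $\int|f-g|\le\sqrt{2\,\mathbb{KL}(f\|g)}$ for probability densities $f,g$. If $\rho$ is feasible for (P), then $\hat q\rho$ is a probability density, and (6) gives

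$$
\int\hat q\,|\rho-\hat\rho|\le\sqrt{2\bigl(\mathbb{KL}(\theta\|\rho)-\mathbb{KL}(\theta\|\hat\rho)\bigr)}.
$$

So every minimizing sequence of (P) converges to $\hat\rho$ in $L^1(\hat q\,dx)$, even when the limit has the wrong moments.

## 6. Gaussian vs Cauchy: a discussion

**Proposition 6.1.** *Let $\theta$ be a probability density on $\mathbb R^d$.*

*(a) If $d\le2$ and $\theta\ge c\prod_i(1+x_i^2)^{-1}$ for some $c>0$, then $\theta$ is admissible.*

*(b) If $\int x_i^2\theta<\infty$ for some $i$, then $\theta$ is not admissible.*

*(c) If $d\ge3$, then $\theta$ is not admissible.*

*Proof.* Let $T=(-\pi/2,\pi/2)^d$ and $I_d=\int_T(\sum_i\sin^2t_i)^{-1}dt$. The integrand is comparable to $|t|^{-2}$, so $I_d<\infty$ exactly when $d\ge3$.

For (a), the substitution $x_i=\tan t_i$ and periodicity give $\int\theta/D_a\ge cI_d=\infty$. For (b), take $a=(\pi/2,\dots,\pi/2)$, so that $1/D_a\le1+x_i^2$. For (c), Tonelli's theorem and periodicity give $\int_T\bigl(\int\theta/D_a\bigr)da=I_d<\infty$, so the inner integral is finite for some $a$. ∎

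A product of Cauchy densities, with any locations and scales, satisfies both (2) and the lower bound in (a). For $d\le2$ it therefore always produces a surrogate with the exact moments. A Gaussian reference fails for some data, at every order and in every dimension.

The choice recommended in [1, Section 7] does not prevent this failure. It is a Gaussian with the mean of the data and a variance exceeding their second moment. Apply the construction in Theorem 4.4(d) with $d=1$, $n=2$, $\theta=\mathcal N(0,1)$ and $a=\pi/2$. Then $q=1+x^2$, and $\ell(p)$ is the coefficient of $x^4$ in $p$. Hence $L(x)=0$ and

$$
L(x^2)-1=s\int\frac{x^2-1}{1+x^2}\,\theta<\frac s2\int(x^2-1)\,\theta=0.
$$

Thus $\theta$ follows the recommendation, and (P) has no solution.

The decisive gap in [1] is the properness step in the proof of its Theorem 4.4. That step assumes that $\omega(q)$ blows up as $q$ approaches the boundary. In Example 2.1, the polynomials $1+x^2/k$ tend to the boundary point $1$, while their images under $\omega$ tend to $L_\theta$.

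It remains to compare $\mathcal C_+$ with the parameter set $\mathcal L_+$ of [1].

**Corollary 6.2.** *Assume (2). The conclusion of the Claim holds for a given pair $(\theta,\rho_0)$ if and only if $\hat q\in\mathcal L_+$.*

*Proof.* The set $\mathcal L_+$ is open and contained in $\mathcal C$, hence in $\mathcal C_+$. If it contains $\hat q$, Lemma 4.1 and Theorem 4.4(b),(c) give the conclusion. Conversely, a minimizer of the convex functional $\mathbb J$ over the open set $\mathcal L_+$ is a global minimizer, so it equals $\hat q$. ∎

*Remark.* The inclusion $\mathcal L_+\subset\mathcal C_+$ can be strict, contrary to [1, Theorem 4.1]. For $d=1$ and $n=2$, the polynomial $q=1+6x^2+x^4\in\mathcal C_+$ has the indefinite matrix

$$
\Lambda=\begin{bmatrix}1&0&2\\0&2&0\\2&0&1\end{bmatrix}.
$$

If $\rho_0$ is proportional to $\theta/q$, then $\hat q$ is a positive multiple of $q$ by (3), and so lies outside $\mathcal L_+$. Thus $\mathcal L_+$ must be replaced by $\mathcal C_+$ even for a Cauchy reference.

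## 7. Conclusion

The main theorem of [1] is false as stated. For every reference density with a finite logarithmic moment, inequality (3) identifies a single candidate $\theta/\hat q$. This candidate solves the relaxed problem, and it solves the original problem whenever that problem has a solution. With $\mathcal C_+$ as the parameter set, existence and uniqueness for all moment data and the homeomorphism property hold exactly for admissible references. Such references exist if and only if $d\le2$.
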